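# THE HELD–KARP ASCENT WITH THE BEST POSSIBLE STEP SIZES

Claude

*Autonomous unpublished manuscript*

How fast is the 1-tree ascent of Held and Karp if its step sizes are chosen, and its ties broken, with full knowledge of the problem? The answer depends on whether edges may be excluded. If all weights are finite, some choice reaches an exact maximum point in at most $n^2$ steps, for any $n\ge5$. If edges may be excluded, there are $n$-city problems on which every choice of positive step sizes, starting from zero multipliers, needs $2^{\Omega(n)}$ steps to close one percent of the initial gap to the optimal bound. The lower bound persists when each step may be any nonnegative combination of the degree vectors of $n/(10\log_2 n)$ stored 1-trees. It is sharp apart from the constant in the exponent.

## 0. Introduction

In [5], Held and Karp approximated their traveling-salesman bound by moving a vector of multipliers repeatedly along the degree vector of a minimum 1-tree. They used a constant step size and suggested that a variable one might do much better. Many rules have since been proposed, for example in [6], [7] and [14]. The present paper asks how much any rule could achieve. We fix the problem first, and then look for the best sequence of steps.

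The closest earlier results known to us are those of Goffin [4] and Telgen [13], who showed that the relaxation method for linear inequalities is not polynomial. Their systems are not traveling-salesman problems, and their steps are tied to the violated inequality by a relaxation parameter. Klein and Young [8] give a lower bound, polynomial in the reciprocal of the accuracy, for Lagrangian methods on random packing problems. The oracle bounds of Nemirovski and Yudin [10] allow arbitrary steps, but are polynomial in the dimension and the number of digits required. In recent bounds for long steps, such as [9], the function is chosen after the step sizes. Pritchard [12] showed that extreme points of the linear program underlying the Held–Karp bound can have exponentially small coordinates.

Ill-conditioning alone does not settle our question, since a very long step followed by a return might accomplish what many short steps cannot. Indeed, we show in section 4 that long steps always succeed when all weights are finite. In sections 2 and 3 we construct a graph on which they fail. The edges at the special vertex 1 are arranged so that returning from a long step costs more than the step gained.

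## 1. The ascent and an upper bound on its length

Let $(c_{ij})$ be symmetric weights on the vertex set $\{1,\dots,n\}$, and put $V=\{2,\dots,n\}$. An edge of weight $\infty$ is *excluded*. We assume that the minimum weight $C^*$ of a tour is finite. A *1-tree* $T$ consists of a spanning tree on $V$ and two edges at vertex 1, and contains no excluded edge. Let $c_T$ be its weight, and let $v_T(i)$ be the degree of $i$ in $T$ minus 2. As in [5], put

$$w(\pi)=\min_T\,[c_T+\pi\cdot v_T],\qquad w^*=\max_\pi w(\pi)\le C^*.$$

We call $w^*-w(\pi)$ the *gap* at $\pi$. We write $\|\cdot\|$ for the Euclidean norm, and $\pi(e)=\pi(i)+\pi(j)$ for an edge $e=ij$. Two standard facts will be used.

(i) Each $v_T$ has norm at most $n$ and lies in $E=\{\xi:\xi(1)=0,\ \sum_i\xi(i)=0\}$. Thus $w(\pi)$ depends only on the orthogonal projection of $\pi$ on $E$.

(ii) The 1-trees are the bases of a matroid, and the minimum-weight bases of a matroid are again the bases of a matroid. Any two bases are joined by a sequence of single exchanges, and a base that is not minimum can be improved by one exchange. An exchange alters $v_T$ by an integer vector of norm at most 2.

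A *run with memory $r$* is a sequence $\pi^0,\pi^1,\dots$ formed as follows. At step $m$, choose any minimum 1-tree $T_m$ at $\pi^m$, any set $S_m\subseteq S_{m-1}\cup\{T_m\}$ of at most $r$ 1-trees (where $S_{-1}=\emptyset$), and any coefficients $t_{m,T}\ge0$. Then set

$$\pi^{m+1}=\pi^m+\sum_{T\in S_m}t_{m,T}\,v_T. \tag{1}$$

The iteration $\pi^{m+1}=\pi^m+t_mv_{T_m}$ of [5], with $t_m\ge0$, will be called a *simple run*. It has memory 1. The variants in [7] and [14] combine the last two degree vectors and have memory 2.

We first record an upper bound. It is the convergence argument of Agmon [1] and Polyak [11], together with a determinant estimate.

**Lemma 1:**

If $\delta(\pi)$ is the distance from $\pi$ to the set of maximum points, then
$$2^{-n}\delta(\pi)\le w^*-w(\pi)\le n\,\delta(\pi).$$

**Proof:**

The second inequality follows from (i). For the first, consider a point that is not a maximum point. The supergradients of $w$ there form the convex hull of the vectors $v_T$ of the minimum 1-trees. Let $\nu\neq0$ be the shortest supergradient, and keep those minimum 1-trees that also minimize $\nu\cdot v_T$.

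By (ii), the affine hull of their vectors is $v+\mathrm{span}(g_1,\dots,g_l)$, where $v$ is integral, $l<n$, and the $g_i$ are independent integer vectors of norm at most 2. This hull contains $\nu$ and is orthogonal to it. Hence $\|\nu\|^2$ is the Gram determinant of $v,g_1,\dots,g_l$ divided by that of $g_1,\dots,g_l$. The former is a positive integer and the latter is at most $4^l$, so $\|\nu\|>2^{-n}$.

Now let $\bar\pi$ maximize $w(\xi)-2^{-n}\|\xi-\pi\|$ over $\xi$. At $\bar\pi$ the function $w$ has a supergradient of norm at most $2^{-n}$, so $\bar\pi$ is a maximum point. Therefore $w^*-2^{-n}\|\bar\pi-\pi\|\ge w(\pi)$. ∎

**Theorem 1:**

For every problem and starting point, the simple run with $t_m=(w^*-w(\pi^m))/\|v_{T_m}\|^2$ halves the gap within $O(n^34^n)$ steps.

**Proof:**

For a maximum point $\bar\pi$ we have $(\bar\pi-\pi^m)\cdot v_{T_m}\ge w^*-w(\pi^m)$. Expanding the square and using lemma 1,

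$$\delta(\pi^{m+1})^2\le\delta(\pi^m)^2-\frac{(w^*-w(\pi^m))^2}{\|v_{T_m}\|^2}\le(1-4^{-n}n^{-2})\,\delta(\pi^m)^2.$$

By lemma 1 again, the gap after $m$ steps is at most $n2^n(1-4^{-n}n^{-2})^{m/2}$ times the initial gap. ∎

## 2. A graph with a tour that is almost a minimum 1-tree

Let $k\ge2$, $B=2^k$ and $n=5k+17$. We construct a graph $G$ on $n$ vertices, and all 1-trees in sections 2 and 3 lie in $G$. The vertices of $V$ form the path

$$s,\ g,\ x_0,\ \ (a_j,x_j,b_j,y_j,z_j)_{j=1,\dots,k+2},\ \ a_{k+3},\ x_{k+3},\ f.$$

Define a vector $p\ge0$ by table 1 and by

$$p(1)=p(f)=0,\qquad p(s)=B/2,\qquad p(g)=2B,\qquad p(x_0)=B+1.$$

Table 1. The vector $p$

| $j$ | $a_j$ | $x_j$ | $b_j$ | $y_j$ and $z_j$ |
|---|---|---|---|---|
| $1,\dots,k$ | $B$ | $B+2^j$ | $B$ | $B+2^{j-1}$ |
| $k+1$ | $B$ | $2B$ | $0$ | $B$ |
| $k+2$ | $0$ | $3B$ | $0$ | $B$ |
| $k+3$ | $0$ | $2B$ | | |

Let $U=\{i:p(i)\ge B\}$, so that $p$ has support $U\cup\{s\}$. Vertex 1 is joined to $s$, to $f$ and to every vertex of $U$. The path and the edges $1s$, $1f$ form a tour, which we call *the tour*.

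The remaining edges of $G$ are the *chords* in table 2. A chord *spans* the path edges between its ends. The path edge $gx_0$ has $p(gx_0)=3B+1$, and every other path edge $e'$ has $p(e')\le3B$.

Table 2. The chords

| | Chord $e$ | Range | $p(e)$ | Largest $p(e')$ spanned |
|---|---|---|---|---|
| C1 | $x_{j-1}y_j,\ x_{j-1}z_j$ | $1\le j\le k+2$ | $2B+\min(2^j,B)$ | $p(e)$ |
| C2 | $a_{j-1}x_j$ | $2\le j\le k+1$ | $2B+\min(2^j,B)$ | $p(e)$ |
| C3 | $b_jx_{j+1}$ | $j=k,k+1,k+2$ | $3B,\ 3B,\ 2B$ | $p(e)$ |
| C4 | $x_ja_{j+1}$ | $j=k+1,k+2$ | $2B,\ 3B$ | $p(e)$ |
| C5 | $ga_{k+1}$ | | $3B$ | $3B+1$ |
| C6 | $sx_{k+2}$ | | $7B/2$ | $3B+1$ |
| C7 | $x_{k+2}f$ | | $3B$ | $p(e)$ |

Each vertex of $V$ has degree at most 8 in $G$, so $-1\le v_T(i)\le6$ for all $T$ and $i$. Call a 1-tree *exceptional* if it contains C6 or an edge from 1 to $U$, and *ordinary* otherwise.

**Lemma 2:**

(a) Every 1-tree has $p\cdot v_T\ge-1$. Every exceptional 1-tree has $p\cdot v_T\ge B/4$.

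(b) An ordinary 1-tree has $v_T(s)=0$. If an ordinary 1-tree minimizes $\xi\cdot v_T$ over all 1-trees, then $\xi(i)\ge\xi(s)$ for all $i\in U$.

**Proof:**

(a) Give each edge $e$ the weight $p(e)$. Then $p\cdot v_T$ is the weight of $T$ minus that of the tour. Lower the weight of $gx_0$ by 1, and lower the weights of C6 and of the edges from 1 to $U$ by $B/2$. Now each chord weighs at least as much as every edge it spans, and $1s$, $1f$ are two lightest edges at vertex 1. So the tour has become a minimum 1-tree. Its weight has fallen by 1, that of an exceptional 1-tree has fallen by at least $B/2$, and no weight has risen. Since $B/2-1\ge B/4$, (a) follows.

(b) An ordinary 1-tree meets $s$ in exactly the edges $1s$ and $sg$. For any $i\in U$, its edge $1s$ can be exchanged for $1i$. ∎

Put
$$h(\xi)=-\min_T\ \xi\cdot v_T\ \ge0.$$
This is the amount by which the tour fails to be a minimum 1-tree for the weights $\xi(e)$. Lemma 2 gives $h(p)\le1$. The next lemma shows that $h$ vanishes on $E$ only at the origin, and that no vector with $h\le1$ is much longer than $p$.

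**Lemma 3:**

There is an absolute constant $K_1$ such that $\|\xi\|_\infty\le K_1nB\,h(\xi)$ for all $\xi\in E$.

**Proof:**

By homogeneity it suffices to show that $h(\xi)\le1$ forces the coordinates of $\xi$ on $V$ to lie within $O(nB)$ of each other. Add a constant so that $\xi(a_{k+1})=0$. Single exchanges in the tour give

$$\xi(e')\le\xi(e)+1\quad\text{if the chord $e$ spans $e'$}, \tag{2}$$

$$\xi(s),\ \xi(f)\le\xi(i)+1\quad\text{for } i\in U. \tag{3}$$

For the rest of this proof the name of a vertex stands for its coordinate, and $\alpha\lesssim\beta$ means $\alpha\le\beta+O(nB)$. We apply (2) repeatedly.

The chord $x_{j-1}z_j$ spans $y_jz_j$, so $y_j\le x_{j-1}+1$. The chord $x_{j-1}y_j$ spans $a_jx_j$. Hence

$$x_j\le2x_{j-1}-a_j+2\qquad(1\le j\le k+2). \tag{4}$$

The chord C2 spans $a_jx_j$ and gives $a_j\le a_{j-1}+1$. Thus $a_j\ge-k$ for $j\le k+1$. The chord C5 spans $gx_0$ and gives $x_0\le1$. By (4), $x_j+k+2\le2^j(k+3)$ for $j\le k+1$, so $x_{k+1}\lesssim0$. Also $b_k\gtrsim0$, because $b_kx_{k+1}$ spans $a_{k+1}x_{k+1}$.

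Now take $j=k+1$ and then $j=k+2$. Each time we start from $b_{j-1}\gtrsim0$ and $x_j\lesssim0$, and deduce in order:

- $y_j,z_j\gtrsim0$, since the chords C1 span $x_{j-1}b_{j-1}$;
- $a_{j+1}\gtrsim0$, since C4 spans $y_jz_j$;
- $x_{j+1}\lesssim0$, by (4) when $j=k+1$, and because C7 spans $x_{k+3}f$ when $j=k+2$;
- $b_j\gtrsim0$, since C3 spans $y_jz_j$.

Next, C6 spans $a_{k+2}x_{k+2}$ and C7 spans $x_{k+2}b_{k+2}$, so $s,f\gtrsim0$. By (3), every coordinate in $U$ is $\gtrsim0$. We now have this lower bound at every vertex of $V$.

Finally, (3) with $i=a_{k+1}$ gives $s,f\le1$. So $\xi(e)\lesssim0$ for the chords C6 and C7. Between them they span the whole path, so $\xi(e')\lesssim0$ for each path edge. Together with the lower bounds, this makes every coordinate $\lesssim0$. ∎

## 3. A lower bound for all step sizes

For a vector $\sigma$, let $P(\sigma)$ be the problem with

$$c_{ij}=\sigma(i)+\sigma(j)\ \text{ if } ij\in G,\qquad c_{ij}=\infty\ \text{ otherwise}.$$

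Weights of this form are one of the two summands in the test problem "Slant" of [5]. All tours of $G$ have the same weight $C^*$. If $\xi$ is the projection of $\sigma+\pi$ on $E$, then

$$w(\pi)=C^*-h(\xi).$$

Thus $w^*=C^*$, and by lemma 3 the maximum is attained only where $\xi=0$. For any run, the corresponding points $\xi^m$ also obey (1).

We shall show that $p\cdot\xi^m$ cannot be reduced quickly. The first lemma limits the cancellation that is possible among $r$ stored 1-trees. Put $\Gamma=(6r)^r$.

**Lemma 4:**

Let $d$ be a nonnegative combination of at most $r$ vectors $v_T$, and let $\eta>0$. If $d(i)\ge-\eta$ for all $i\in U\cup\{s\}$, then $p\cdot d\ge-\Gamma\eta$.

**Proof:**

We may take $\eta=1$. Fix the 1-trees, and minimize $p\cdot d$ over their coefficients $t_T\ge0$, subject to the stated inequalities. Since $p\ge0$, this linear program is bounded, and so it has an optimal vertex. Its constraints have integer data of absolute value at most 6. By Cramer's rule and Hadamard's inequality, each $t_T$ is at most $(6\sqrt r)^r$ at that vertex. Lemma 2(a) now gives
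$$p\cdot d\ge-\sum_T t_T\ge-r(6\sqrt r)^r\ge-\Gamma.\qquad∎$$

The next lemma is the main step. It assumes nothing about the size of the intermediate points.

**Lemma 5:**

Consider $M$ steps of a run with memory $r$, where $100nM\Gamma\le B$. If $\rho>0$ and $\|\xi^0\|_\infty,\|\xi^M\|_\infty\le\rho$, then

$$p\cdot\xi^0-p\cdot\xi^M\le48\,nM\Gamma\rho.$$

**Proof:**

We may assume that the left side is nonnegative. Let $\tau_m$ be the sum of all coefficients given to exceptional 1-trees in steps $m,\dots,M-1$, and put $\tau=\tau_0$ and $\mu=\rho+\tau$. Call $m\le M$ a *checkpoint* if $m=0$, if $m=M$, or if $T_m$ is ordinary. Let $L$ be the largest of 0 and the values $p\cdot\xi^m$ at checkpoints.

We first bound the coordinates at a checkpoint $m$. By lemma 2(b), only exceptional 1-trees alter the coordinate $s$, so $\xi^m(s)\ge-\mu$. It follows that $\xi^m(i)\ge-\mu$ for all $i\in U\cup\{s\}$, by hypothesis if $m$ is $0$ or $M$, and by lemma 2(b) otherwise. Since $B/2\le p(i)\le3B$ on this set,

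$$\frac B2\,(\xi^m(i)+\mu)\le\sum_jp(j)\,(\xi^m(j)+\mu)\le L+3nB\mu.$$

At every checkpoint, therefore, the coordinates in $U\cup\{s\}$ lie in the interval $[-\mu,\,D-\mu]$, where

$$D=2L/B+6n\mu. \tag{5}$$

Next let $m<m'$ be consecutive checkpoints. Write $\xi^{m'}-\xi^m=d+d'$, where $d$ is contributed by ordinary 1-trees and $d'$ by exceptional ones. No ordinary 1-tree is acquired strictly between $m$ and $m'$. Hence $d$ is a nonnegative combination of the vectors of at most $r$ 1-trees, all belonging to $S_m$. For $i\in U\cup\{s\}$,

$$d(i)\ge-D-d'(i)\ge-D-6\tau\ge-2D.$$

By lemma 4, $p\cdot d\ge-2\Gamma D$.

Put $X=2M\Gamma D$. Sum over the intervals following a checkpoint $m$, using lemma 2(a) for the exceptional contributions. This gives

$$p\cdot\xi^M\ge p\cdot\xi^m+\tfrac14B\tau_m-X. \tag{6}$$

With $m=0$, (6) yields both $p\cdot\xi^0-p\cdot\xi^M\le X$ and $\tau\le4X/B$. Taken over all checkpoints, it yields $L\le3nB\rho+X$. Substituting in (5),

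$$D\le12n\rho+25nX/B.$$

Multiplying by $2M\Gamma$ and using $100nM\Gamma\le B$, we obtain $X\le24nM\Gamma\rho+X/2$. Thus $X\le48nM\Gamma\rho$. ∎

**Theorem 2:**

There is an absolute constant $K$ with the following property. For each $n=5k+17$ with $k\ge2$, there are integers $0\le\sigma(i)\le2^n$ such that $P(\sigma)$ has $w(0)<w^*=C^*$ and, for every $r\ge1$, every run with memory $r$ from $\pi^0=0$ satisfies

$$w^*-w(\pi^M)\ \ge\ \Bigl(1-\frac{Kn^2(6r)^r}{2^{n/5}}\,M\Bigr)\bigl(w^*-w(0)\bigr)\qquad\text{for all }M.$$

**Proof:**

Let $\Lambda$ be the maximum of $p\cdot\xi/h(\xi)$ over nonzero $\xi\in E$. It exists by lemma 3. The projection $\tilde p$ of $p$ on $E$ has $h(\tilde p)\le1$, and two of its coordinates differ by $3B$. Hence $\Lambda\ge\|\tilde p\|^2\ge B^2$.

We choose $\sigma$ so that its projection $\xi^0$ attains $\Lambda$. To see that integers of the stated size suffice, consider the hyperplanes $\xi(e)=\xi(e')$, where $e$ and $e'$ are distinct pairs of vertices of $V$. They include the hyperplanes $\xi(i)=\xi(j)$, and they cut $E$ into pointed cones. By the greedy algorithm, $h$ is linear on each cone. So $\Lambda$ is attained on an extreme ray of one of the cones.

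This ray is determined by $n-3$ independent equations. Their coefficient vectors are integral, have norm at most 2, and have sum zero. Normalize by $\xi(2)=0$ in place of $\sum_i\xi(i)=0$. Cramer's rule then gives an integer point on the ray with entries of absolute value at most $2^{n-3}$. Adding $2^{n-3}$ to each entry gives $\sigma$.

Rescale so that $h(\xi^0)=1$ and $p\cdot\xi^0=\Lambda$. Recall that $B=2^{(n-17)/5}$. The assertion is trivial if $h(\xi^M)>1$. For large $K$ it is also trivial if $100nM\Gamma>B$, since its right side is then negative. In the remaining case, lemma 3 allows us to apply lemma 5 with $\rho=K_1nB$. Thus

$$\Lambda\,h(\xi^M)\ge p\cdot\xi^M\ge\Lambda-48K_1n^2M\Gamma B.$$

Dividing by $\Lambda\ge B^2$ gives $h(\xi^M)\ge1-48K_1n^2M\Gamma/B$, as required. ∎

A simple run therefore needs $\Omega(2^{n/5}/n^2)$ steps to close one percent of the gap. If $r\le n/(10\log_2n)$, then $(6r)^r\le2^{n/10}$, and $\Omega(2^{n/10}/n^2)$ steps are still needed. By theorems 1 and 2, the best simple run takes $2^{\Theta(n)}$ steps in the worst case to halve the gap, for these values of $n$.

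If the object is to reach the maximum, $\sigma$ need not be chosen carefully.

**Corollary:**

Let the $\sigma(i)$ be independent and uniform on $[0,1]$. With probability at least $\frac12-\frac1n$, no run with memory $r$ from $\pi^0=0$ reaches a maximum point of $P(\sigma)$ in fewer than $B/(100n^2\Gamma)$ steps.

**Proof:**

The variable $p\cdot\xi^0=\tilde p\cdot\sigma$ is symmetric about 0. Its density is at most $1/\|\tilde p\|_\infty\le1/B$. So it is at least $B/n$ with the stated probability. If $\xi^M=0$ for some $M<B/(100n^2\Gamma)$, then lemma 5 with $\rho=1$ gives $p\cdot\xi^0<B/n$. ∎

## 4. Problems in which every weight is finite

Now let all $c_{ij}$ be finite, and let $N=n-1\ge4$. By (i), we may ignore coordinate 1 and identify points that differ by a constant. A step of a simple run then adds $tu$ to $\pi$, where $u(i)=v_T(i)+1\ge0$ for $i\in V$. Write $u(A)=\sum_{i\in A}u(i)$, so that $u(V)=N$, and let $\chi_A$ be the characteristic vector of $A$.

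Fix $R>\max c_{ij}-\min c_{ij}$. Every minimum 1-tree at $\pi$ has the following properties.

(iii) If $\pi(x)$ exceeds two other coordinates by at least $R$, then $u(x)=0$.

(iv) If $\pi(i)$ is at least $R$ below all other coordinates, then $u=(N-1)\chi_{\{i\}}+\chi_{\{j\}}$, where $j\ne i$ and $\pi(j)$ exceeds the second smallest coordinate by less than $R$.

To see this, suppose that $\pi(x)\ge\pi(i)+R$. If $x$ had two tree edges within $V$, one of them, say $xy$, would lie off the tree path from $x$ to $i$. Replacing it by $iy$ would lower the weight. Similarly, $1x$ can be present only if $1i$ is. Both properties follow.

**Lemma 6:**

Fix the problem and the starting point, and let $1\le q\le N$. There is a number $\Delta$ such that, for every $H$, some simple run of at most $(q-1)(N/2+3)$ steps ends either at a maximum point or at a point of the following kind. The set $V$ is partitioned into at least $q$ classes, coordinates in the same class differ by at most $\Delta$, and coordinates in different classes differ by at least $H$.

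**Proof:**

We use induction on $q$, the case $q=1$ being trivial. Suppose that we have reached a point with exactly $q<N$ classes. We may take its separation $H$ to be as large as we please compared with $\Delta+R$ and with the separation wanted at the next stage.

A long step preserves the difference between two coordinates with equal values of $u$, and makes all other differences as large as we please. If we ever meet a vector $u$ that is not constant on some class, one long step therefore splits that class and completes the induction step. Assume that this does not happen in the moves below. If $q=1$, then $u$ is constant, the 1-tree is a tour, and we are at a maximum point. So let $q\ge2$, and order the classes by their coordinates.

We first arrange that the second lowest class is not a singleton. While the two lowest classes are singletons, a long step lifts both far above the rest, by (iv). This occurs at most $N/2$ times, because some class is not a singleton. If the second lowest class is still a singleton, then the lowest is not, and by (iii) the vector $u$ is a positive multiple of the characteristic vector of the lowest class. In one step we move that class midway between the second and third classes, or far above the second if $q=2$. The separation remains at least $H/3$.

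Let $A$ be the lowest class and $A'$ the next, so that $|A'|\ge2$. If $A$ were a singleton, (iv) would make $u$ nonconstant on $A'$. So $|A|\ge2$, and by (iii) $u$ is a positive multiple of $\chi_A$. Thus one step reaches any point of the ray $\pi+t\chi_A$, $t\ge0$.

Consider the segment of this ray that ends when the bottom of $A$ is $R$ above the top of $A'$. By (iii), all along the segment $u$ vanishes outside $A\cup A'$, and $u(A')$ goes from 0 to $N$. Follow a minimum 1-tree along the segment. At each breakpoint of $w$, use (ii) to make exchanges that lower $u(A)$, staying among the minimum 1-trees, until $u(A)$ is least. The resulting 1-tree is minimum up to the next breakpoint. Each exchange raises $u(A')$ by 1 or 2. It raises it by 2 only if the entering edge lies inside $A'$, and no edge inside $A'$ ever leaves.

We claim that, for one of these 1-trees, $u$ takes at least three values on $A\cup A'$. There are two cases.

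*Case 1:* $u(A')<|A'|$ after the first exchange. Then $u$ takes the values 0 and 1 on $A'$. Since $u(A)>N-|A'|\ge|A|$, it takes a value of at least 2 on $A$.

*Case 2:* $u(A')=|A'|=2$ after the first exchange. The only edge inside $A'$ has then entered, so each later exchange lowers $u(A)$ by exactly 1. At some stage $u(A)=1$. Then $u$ takes the values 0 and 1 on $A$. Since $u(A')=N-1\ge3$, it takes a value of at least 2 on $A'$.

Step to the point where this 1-tree occurs, and select it. Its vector $u$ vanishes identically on neither $A$ nor $A'$, so by (iii) the coordinates in $A\cup A'$ differ by at most $2\Delta+R$. A long step now splits $A\cup A'$ into at least three classes and leaves the other classes intact. We have used at most $N/2+3$ steps, and $2\Delta+R$ serves as the new $\Delta$. ∎

**Theorem 3:**

Let $n\ge5$ and let all weights be finite. From any starting point, some simple run, with suitably chosen step sizes and ties, reaches a maximum point of $w$ in at most $n^2$ steps.

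**Proof:**

By lemma 6 with $q=N$, we may assume that we have reached a point whose coordinates differ pairwise by at least $R$. Let $\beta$ be large, and let $O(1)$ denote quantities bounded independently of $\beta$.

Take $N-1$ steps, each of which lifts the currently lowest vertex to $\beta+O(1)$. Call that vertex *parked*. By (iv), each step has size at most $\beta/(N-1)+O(1)$, and it also lifts the second lowest vertex $j$ by the step size. We adjust each size by at most $2NR$ so that the unparked coordinates remain pairwise at least $R$ apart.

The first step lifts its vertex $j$ to $\beta/(N-1)+O(1)$ and leaves $N-2\ge2$ vertices at $O(1)$. So the second step has a different $j$, and no vertex plays the part of $j$ more than $N-2$ times. The unparked vertices therefore stay below $(N-2)\beta/(N-1)+O(1)$, and the parked ones are not disturbed.

One vertex $i$ is left unparked. After subtracting $\beta$ from all coordinates, we have $\pi(j)=O(1)$ for $j\ne i$, and $\pi(i)=-L$ with $L\ge\beta/(N-1)-O(1)$. Fix a maximum point $\bar\pi$, and define $\gamma$ and the $t_j$ by

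$$t_j=\bar\pi(j)+\gamma-\pi(j)\quad(j\ne i),\qquad (N-1)\sum_{j\ne i}t_j=\bar\pi(i)+\gamma+L.$$

Then $\gamma=L/(N(N-2))+O(1)$ and $t_j=\gamma+O(1)>0$.

Take $N-1$ more steps, using the size $t_j$ when (iv) presents the vertex $j$. Before each of these steps the coordinate $i$ is at most $-(N-2)\gamma+O(1)$, so (iv) applies. A vertex $j$ already treated is at $\gamma+O(1)$, while the untreated ones are at $O(1)$. So each $j\neq i$ is presented exactly once. The final point is $\bar\pi$ plus the constant $\gamma$.

The total number of steps is at most $(N-1)(N/2+5)\le n^2$. ∎

*Scope of the results*

a) Theorem 3 uses a maximum point to choose its steps, so it is not an algorithm. It shows that theorem 2 would be false without excluded edges. Such edges occur in the knight's-tour problems of [5] and in the derived problems of its branch-and-bound procedure.

b) For steps in the range $t_m\le2(w^*-w(\pi^m))/\|v_{T_m}\|^2$, the bound of theorem 2 on simple runs also holds with finite weights. Give each edge $ij$ outside $G$ the weight $\sigma(i)+\sigma(j)+W$, where $W>4\|\sigma\|$. The point $-\sigma$ is still a maximum point, and such steps do not increase the distance from it ([5], lemma 2). Hence $\|\sigma+\pi^m\|\le\|\sigma\|$, and no minimum 1-tree of the run leaves $G$.

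c) Theorem 2 concerns the fraction of the initial gap that is closed. That gap is exponentially small compared with the weights, so there is no conflict with fast approximation of $w^*$ to a relative error in the metric case [3]. The problems $P(\sigma)$ are also easy for a method that reads $\sigma$ from the data and starts at $-\sigma$.

d) The runs (1) do not include negative coefficients, changes of metric, or directions that accumulate all past degree vectors, as in [2]. We do not know whether the last of these admit short runs on every graph.
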